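# A shelf-life trichotomy for first-in-first-out fluid networks with applications to blood supply chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study perishable supply networks whose losses depend on congestion. The model is a fluid network with fixed routes, constant supply, positive transit times and first-in-first-out facilities, each of which processes all products at the same speed. Its steady states solve an asymmetric variational inequality. For regular shelf-life laws (smooth, with positive density and finite mean), we determine what can be guaranteed on all networks. Monotonicity, pseudo-monotonicity and uniqueness of the steady state each hold on all networks exactly when all survival functions are convex. For a fixed finite family of efficiently computable laws, approximating a steady state takes polynomial time under this condition and is PPAD-complete otherwise. All trajectories converge on all networks exactly when all products share one exponential law. For every other family, some ring network has a nonconstant periodic trajectory. For exponential products with different decay rates, we find the sharp threshold, in terms of route length, between spectral stability of all networks and periodic oscillation in some network.

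**Keywords:** variational inequality; pseudo-monotone; perishable supply chain; FIFO fluid network; PPAD; periodic solution

**Mathematics Subject Classification:** 47H05, 49J40, 90B06, 90B22, 34K13, 68Q17

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal A:C\to\mathcal H$. The *variational inequality problem* (VIP) is to

$$\text{find } w^*\in C \text{ with } \langle \mathcal A(w^*),w-w^*\rangle\ge0\quad\text{for all } w\in C. \tag{1.1}$$

The projection methods of Korpelevich [1] and Tseng [2] were designed for monotone operators, and much effort has gone into extending them to pseudo-monotone ones. Network equilibrium is a standard motivation. Recently, Alsahli, Salisu and Alotaibi [3] added a convex combination step to Tseng's scheme and applied it to the blood supply chain model of Nagurney, Masoumi and Yu [4].

In that model, each link retains a fixed fraction of the blood entering it. The authors of [3] suggest that asymmetric congestion and interaction between echelons can lead to pseudo-monotone operators, although their network experiments are monotone. Perishability itself creates such an interaction. A queue ages the product, so less of it reaches the next facility, while the next queue has no direct effect on the first.

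Once retention depends on congestion, three questions arise. Is the resulting operator monotone, or at least pseudo-monotone? Can the equilibrium be computed efficiently? Does the physical network ever reach it?

The closest results come from queueing theory, where expiry is called abandonment. Whitt [5] and Jennings and Puha [6] studied fluid models of one first-in-first-out (FIFO) queue with general patience laws. Liu and Whitt [7] treated networks with Markov routing in which patience restarts at each queue. A perishable unit, in contrast, carries its age along its whole route.

Without losses, Bramson [8] proved convergence for FIFO fluid networks that are not overloaded and whose service speeds are independent of the class. Class-dependent speeds can cause instability [9, 10]. Fixed point equations with class-independent proportional losses, which formally resemble our exponential case, occur in data networks [11] and traffic assignment [12]. For related congestion equations, Graham and Robert [13] obtained uniqueness on particular topologies. Klimm and Warode [14] proved PPAD-completeness for network equilibria with route choice. Table 1 compares the nearest models.

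**Table 1.** Comparison of selected network models.

| Model | Network | Losses | Conclusion |
|---|---|---|---|
| Blood supply chain [3, 4] | layered | fixed fraction per link | convex program |
| Abandonment [5, 6] | one queue | general law | fluid model and steady state |
| Abandonment [7] | Markov routing | clock restarts at each queue | unique fluid solution |
| FIFO [8] | general, not overloaded | none | convergence |
| This paper | arbitrary routes and loads | general law, age accumulates | exact conditions for uniqueness, tractability and convergence |

The aim of this work is to answer the three questions for FIFO fluid networks with fixed routes, constant supply, positive transit times and product-independent processing speeds. Let $\mathcal S$ be a family of survival functions that are regular in the sense of Section 2. For the complexity statements, $\mathcal S$ is finite and efficiently computable. Exactly one of the following cases occurs.

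1. **$\mathcal S$ consists of one exponential law.** Every network has a strictly monotone operator and a unique steady state, which can be approximated in polynomial time. Every trajectory converges to it, with an exponential rate that does not depend on the network.
2. **All members of $\mathcal S$ are convex, but case 1 fails.** Strict monotonicity, uniqueness and polynomial-time approximation persist. Nevertheless, some network has a nonconstant periodic trajectory.
3. **Some member of $\mathcal S$ is not convex.** Pseudo-monotonicity fails already on a single route. Some networks have several steady states, some have nonconstant periodic trajectories, and approximating a steady state is PPAD-complete.

These statements follow from Theorems 3.2, 3.5, 4.2 and 4.3. Thus, as a guarantee over all networks, pseudo-monotonicity covers no shelf-life law beyond those covered by monotonicity. The hardness in case 3 arises although nobody in the network makes a decision.

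The examples of multiplicity, hardness and oscillation use routes that visit shared facilities in different orders, as happens with lateral transshipment. For exponential products, Theorem 5.1 shows that our oscillating ring attains the exact threshold of spectral stability for each route length.

## 2. Preliminaries

The operator $\mathcal A$ is *monotone* if $\langle\mathcal A(w)-\mathcal A(y),w-y\rangle\ge0$ for all $w,y\in C$, and *strictly monotone* if the inequality is strict for $w\neq y$. It is *pseudo-monotone* if

$$\langle\mathcal A(w),y-w\rangle\ge0\ \Longrightarrow\ \langle\mathcal A(y),y-w\rangle\ge0,\qquad w,y\in C .$$

We write $\Pi_C$ for the metric projection. In finite dimensions, $w\in C$ is an *$\varepsilon$-solution* of (1.1) if $\|w-\Pi_C(w-\mathcal A(w))\|_\infty\le\varepsilon$.

A shelf-life law is described by the fraction $S(a)$ of units still usable at age $a$. We call it *regular* if:

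- $S:[0,\infty)\to(0,1]$ is continuous and integrable, with $S(0)=1$;
- $S$ is $C^2$ on $(0,\infty)$;
- its density $f=-S'$ satisfies $0<f(a)\le K(1+1/a)$ for some constant $K$.

The *hazard rate* is $f/S$, and it is constant exactly for exponential laws. The function $S$ is convex exactly when $f$ is nonincreasing. Weibull, gamma and log-normal laws are regular.

Throughout, $\mathcal S$ is a nonempty family of regular laws. It is *efficiently computable* if it is finite and each member can be evaluated at a rational $a$, to $k$ binary places, in time polynomial in $k$ and the length of $a$.

**Lemma 2.1.** [15, 16] *Let $C=[0,R]^d$ and let $\mathcal A$ be $L$-Lipschitz on $C$, where $R$ and $L$ are given rationals. Suppose that $\mathcal A$ can be evaluated to $k$ binary places in time polynomial in $k$ and the input length. Then finding an $\varepsilon$-solution, with $\varepsilon$ given in binary,*

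*(i) belongs to PPAD;*

*(ii) takes polynomial time if $\mathcal A$ is monotone.*

Part (i) is the approximate Brouwer problem for $w\mapsto\Pi_C(w-\mathcal A(w))$. Part (ii) follows from the ellipsoid method with accuracy certificates, since for a Lipschitz operator a small dual gap gives a small residual.

The next lemma is the theorem of Chen, Deng and Teng, combined with the standard symmetrization of bimatrix games.

**Lemma 2.2.** [17, 18] *For some constant $k>0$, the following problem is PPAD-hard. Given a rational $B\in[0,1]^{n\times n}$, find a probability vector $x$ with $x^\top Bx-\min_j(Bx)_j\le n^{-k}$.*

The following inequality is used both to prove uniqueness and to construct oscillations.

**Lemma 2.3.** *Let $K$ be a linear operator on $\mathcal H$ with $\|K\|\le1$, and let $g_1\ge\dots\ge g_m\ge0$. If $v_0=0$ and $v_i=u_i+Kv_{i-1}$, then*

$$\sum_{i=1}^m g_i\langle u_i,v_i\rangle\ge\frac12\sum_{i=1}^m g_i\|u_i\|^2 .$$

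*Proof.* By polarization,

$$2\langle u_i,v_i\rangle=\|u_i\|^2+\|v_i\|^2-\|Kv_{i-1}\|^2\ge\|u_i\|^2+\|v_i\|^2-\|v_{i-1}\|^2 .$$

Multiply by $g_i$ and sum. With $g_{m+1}=0$, the last two terms contribute $\sum_i(g_i-g_{i+1})\|v_i\|^2\ge0$. □

## 3. Perishable network model and its equilibrium analysis

A *network over $\mathcal S$* has a finite set $E$ of facilities, with capacities $c_e>0$, and finitely many routes. Route $p$ is supplied with fresh units at rate $\lambda_p>0$, and these units have law $S_p\in\mathcal S$. The route visits the facilities $e(p,1),\dots,e(p,m_p)$ in order, with a transit time $\tau_{p,i}>0$ before the $i$th visit.

We write $v=(p,i)$ for a visit and $v^-=(p,i-1)$ for its predecessor. The set $V_e$ of visits to $e$ is assumed nonempty, and $\tau_{\min}$ is the smallest transit time. Routes may revisit facilities, but none of our counterexamples does so.

Facilities serve in order of arrival, and expired units are discarded without using capacity. If the waiting time at each facility $e$ is a constant $w_e\ge0$, the age of a unit served at visit $(p,i)$ is

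$$a_{p,i}(w)=\sum_{j\le i}\bigl(\tau_{p,j}+w_{e(p,j)}\bigr).$$

The constant retention coefficient of [3, 4] is thus replaced by $S_p(a_v)/S_p(a_{v^-})$. The throughput and the spare capacity of $e$ are

$$O_e(w)=\sum_{v\in V_e}\lambda_pS_p(a_v(w)),\qquad \mathcal A_e(w)=c_e-O_e(w). \tag{3.1}$$

A *steady state* is a vector $w\ge0$ such that $O_e(w)\le c_e$ for all $e$, with equality whenever $w_e>0$. This is (1.1) with $C=\mathbb R_+^E$. An $\varepsilon$-solution is a vector $w\ge0$ with $|\min\{w_e,\mathcal A_e(w)\}|\le\varepsilon$ for all $e$.

**Remark 3.1.** A steady state always exists. Let $\bar a$ bound the mean lives of the laws used, and put $R=\bar a\sum_pm_p\lambda_p/\min_ec_e$. By Markov's inequality, $\mathcal A_e(w)>0$ whenever $w\ge0$ and $w_e\ge R$. Consider the box $\mathcal B=[0,R+1]^E$. If $w\in\mathcal B$ and $w_e-\mathcal A_e(w)>R+1$, then $\mathcal A_e(w)<0$, so $w_e<R$ and the residual on $\mathcal B$ exceeds $1$. Hence, for $0\le\varepsilon<1$, every $\varepsilon$-solution on $\mathcal B$ is one on $\mathbb R^E_+$. Brouwer's theorem provides such a solution for $\varepsilon=0$.

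**Theorem 3.2.** *The following are equivalent:*

*(i) every $S\in\mathcal S$ is convex;*

*(ii) $\mathcal A$ is strictly monotone on $\mathbb R^E_+$ for every network over $\mathcal S$;*

*(iii) $\mathcal A$ is pseudo-monotone on $\mathbb R^E_+$ for every single-route network over $\mathcal S$;*

*(iv) every network over $\mathcal S$ has exactly one steady state.*

*Proof.* Assume (i). Ages increase along a route, so the weights $f_p(a_{p,i})$ are nonincreasing in $i$. Lemma 2.3 with $\mathcal H=\mathbb R$ and $K=1$ gives

$$\langle\mathcal A'(w)x,x\rangle=\sum_{p,i}\lambda_pf_p(a_{p,i})\,x_{e(p,i)}\sum_{j\le i}x_{e(p,j)}\ \ge\ \frac12\sum_{p,i}\lambda_pf_p(a_{p,i})\,x_{e(p,i)}^2 . \tag{3.2}$$

The right side is positive for $x\ne0$, which proves (ii). Statement (ii) implies (iii) and, by Remark 3.1, also (iv).

Now suppose that $S\in\mathcal S$ is not convex. Choose rationals $0<\alpha<\alpha'$ and an integer $N$ such that

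$$g:=f(\alpha)<g':=f(\alpha'),\qquad (N+1)g<(N-1)g' . \tag{3.3}$$

We use routes of rate $1$ and law $S$ with $2N$ visits. The transit time is $\alpha$ before visit $1$, is $\alpha'-\alpha$ before visit $N+1$, and is a small $\tau>0$ elsewhere.

To disprove (iii), take one such route through distinct facilities. Put $w^0=(\tau,\dots,\tau)$ and $c=O(w^0)$, so that $\mathcal A(w^0)=0$. Let $x$ equal $1$ on the first $N$ facilities and $-1$ on the others. As $\tau\to0$,

$$\langle\mathcal A'(w^0)x,x\rangle\to\frac N2\bigl((N+1)g-(N-1)g'\bigr)<0 .$$

Fix a small $\tau$. For small $t>0$, the point $y=w^0+tx\ge0$ satisfies $\langle\mathcal A(w^0),y-w^0\rangle=0$ and $\langle\mathcal A(y),y-w^0\rangle<0$.

To disprove (iv), take two groups of facilities, each indexed by $\mathbb Z_N$. For each $s\in\mathbb Z_N$ and each order of the groups, one route goes once around the first group starting at $s$, and then once around the second group starting at $s$.

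Suppose that the waits are $x_1$ throughout group 1 and $x_2$ throughout group 2. By symmetry, every facility of group 1 has the same throughput $\Theta(x_1,x_2)$, and every facility of group 2 has throughput $\Theta(x_2,x_1)$. At $\tau=0$,

$$\Theta(x_1,x_2)=\sum_{i=1}^N\bigl[S(\alpha+ix_1)+S(\alpha'+Nx_2+ix_1)\bigr].$$

The partial derivatives at the origin are $-(g+g')N(N+1)/2$ and $-g'N^2$. By (3.3), the second is smaller. Hence $\Theta(0,\delta)<\Theta(\delta,0)$ for a small $\delta>0$, and this persists for small $\tau>0$. Give every facility the capacity $\Theta(\delta,0)$. Then $(\delta,0)$ and $(0,\delta)$ both define steady states. □

**Remark 3.3.** For convex laws, (3.2) shows that $\mathcal A$ is strongly monotone on $\mathcal B$, although it is generally not a gradient. Let $L$ be a Lipschitz constant of $\tilde{\mathcal A}=\mathcal A\circ\Pi_{\mathcal B}$. For $0<\chi<1/2$ and $0<\beta<1/(\sqrt2L)$, the iteration

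$$w_n=\Pi_{\mathcal B}\bigl(\chi z_{n-1}+(1-\chi)z_n-\beta\tilde{\mathcal A}(z_n)\bigr),\qquad z_{n+1}=w_n+\beta\bigl(\tilde{\mathcal A}(z_n)-\tilde{\mathcal A}(w_n)\bigr)$$

therefore converges linearly to the steady state. This is [3, Theorem 3.5], whose proof uses strong pseudo-monotonicity only between feasible points.

**Remark 3.4.** Restricted networks need less than convexity. If all routes follow one strict ordering of the facilities, the waits are uniquely determined one at a time, for any regular laws.

Suppose instead that routes have at most $m$ visits and that $f(a')\le\varrho f(a)$ whenever $a<a'$, for every law in $\mathcal S$. Along a route, put $F_i=\min_{j\le i}f(a_j)$, so that $F_i\le f(a_i)\le\varrho F_i$. By Lemma 2.3, the route's term in $\langle\mathcal A'(w)x,x\rangle$, divided by its rate, is at least

$$\frac12\sum_iF_ix_i^2-(\varrho-1)\sum_{j<i}\sqrt{F_iF_j}\,|x_ix_j|\ \ge\ \frac{1-(\varrho-1)(m-1)}2\sum_iF_ix_i^2 .$$

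Thus $\varrho<m/(m-1)$ gives strict monotonicity. For even $m\ge4$, (3.3) shows that a density ratio above $(m+2)/(m-2)$ permits several steady states. The tolerated nonconvexity is therefore of order $1/m$.

**Theorem 3.5.** *Fix an efficiently computable family $\mathcal S$. Given a network over $\mathcal S$ with rational data and a rational $\varepsilon>0$, consider the problem of finding an $\varepsilon$-solution. If all members of $\mathcal S$ are convex, this takes time polynomial in the input length. Otherwise, the problem is PPAD-complete, even when all data and $1/\varepsilon$ are polynomially bounded.*

*Proof.* All ages are at least $\tau_{\min}$, so $\mathcal A$ has a Lipschitz constant of polynomial length. Remark 3.1, Lemma 2.1 and Theorem 3.2 give both upper bounds.

For hardness, take $S,\alpha,\alpha',g,g'$ as in (3.3), and let $B$ be an instance of Lemma 2.2 with $n\ge3$. We use $n$ groups of $N$ facilities $(j,s)$. The integer $N$ and a small rational $\delta>0$ will be chosen at the end.

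*Step 1: Patterns.* A *pattern* is a list of distinct groups, of which an initial segment is marked early and the rest late. Put $g_j=g$ for early groups and $g_j=g'$ for late ones. The matrix of the pattern has $(j,l)$ entry $g_j$ if $l$ precedes $j$ in the list, $g_j/2$ if $l=j$ is listed, and $0$ otherwise.

Let $u$ be the indicator vector of a set $U$ of groups, let $\bar u=\mathbf 1-u$, and let $J=\mathbf 1\mathbf 1^\top$. We have three kinds of sums of pattern matrices.

(a) Listing $U$ forwards and backwards, all late, gives $g'uu^\top$.

(b) List $U$ early and its complement late. Add the pattern in which each part is reversed, and the two patterns in which the parts exchange roles. The sum is
$$2g'J-(g'-g)\bigl(uu^\top+\bar u\bar u^\top\bigr).$$

(c) The lists $(j,l,\text{others})$ and $(\text{others reversed},j,l)$, all late, give $g'(J+E_{lj}-E_{jl})$, where $E_{lj}$ is a matrix unit.

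Up to nonnegative multiples of $J$, (a) and (b) provide both $uu^\top$ and $-uu^\top$. For $|U|\le2$, these matrices span the symmetric matrices, while (c) provides the skew-symmetric ones. Hence a combination of $O(n^2)$ patterns, with polynomially bounded nonnegative coefficients, has matrix

$$M=B+\kappa J,\qquad 1\le\kappa\le\operatorname{poly}(n).$$

We include in it the two patterns (a) for the set of all groups, each with coefficient $1/g'$.

*Step 2: The network.* A pattern with coefficient $\lambda$ is represented by two routes of law $S$ and rate $\lambda/2$. Both visit the listed groups in order. One traverses each group in increasing order of $s$, and the other in decreasing order.

The first transit time is $\alpha$ or $\alpha'$, according as the first group is early or late. The transit from early to late takes $\alpha'-\alpha$, and all others take $\delta^2$. Round the rates to positive rationals with error at most $\delta^2$. This can be done in polynomial time, because difference quotients approximate $g$ and $g'$. Choose a rational $c_e$ within $\delta^2$ of $O_e(0)-\delta$, and set $\varepsilon=\delta^2$.

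Let $w$ be an $\varepsilon$-solution. If $w_e>\varepsilon$, then $O_e(0)-O_e(w)\le\delta+2\delta^2$. Every visit contributes a nonnegative amount to this difference. One visit has rate bounded below by a constant and total transit time close to $\alpha'$. Since $f$ is positive near $\alpha'$, we obtain $w_e=O(\delta)$ for all $e$.

Put $\xi=w/\delta$ and $x_j=\sum_s\xi_{j,s}$. Averaged over the two routes of a pattern, the waiting accumulated up to and including $(j,s)$ is

$$\delta\Bigl(\sum_{l\text{ before }j}x_l+\frac{x_j+\xi_{j,s}}2\Bigr).$$

Taylor's formula now gives, with $\eta=\operatorname{poly}(n,N)\,\delta$,

$$\bigl|\min\{\xi_{j,s},\ (Mx)_j+M_{jj}\xi_{j,s}-1\}\bigr|\le\eta . \tag{3.4}$$

*Step 3: Decoding.* Assume that $N\ge8(\kappa+1)$ and $N\eta\le1$. If $(Mx)_j>1+\eta$, then (3.4) gives $x_j\le N\eta$. Otherwise, $x_j\le(Mx)_j\le2$. In either case, some $s$ has $\xi_{j,s}\le2/N$, and (3.4) yields

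$$(Mx)_j\ge1-\eta-\frac{2(\kappa+1)}N\ge\frac12 .$$

Therefore $\sigma:=\sum_jx_j\ge1/(2\kappa+2)$. Also, $(Mx)_j\le2n(\kappa+1)$. For $\hat x=x/\sigma$, these bounds give

$$\hat x^\top B\hat x-\min_j(B\hat x)_j=\frac1\sigma\Bigl(\sum_j\hat x_j(Mx)_j-\min_j(Mx)_j\Bigr)\le\frac{4(\kappa+1)^2}N+\operatorname{poly}(n,N)\,\delta .$$

Choosing first $N$ and then $1/\delta$ as sufficiently large polynomials in $n$ makes the right side at most $n^{-k}$. □

We next ask whether the network itself approaches a steady state.

## 4. Convergence analysis of the network dynamics

Let $W_e(t)\ge0$ be the time spent in the queue by the units served at $e$ at time $t$. Their arrival time is $\varphi_e(t)=t-W_e(t)$, and FIFO service means that $\varphi_e$ is nondecreasing. The supply time $b_v(t)$ of the units served at visit $v\in V_e$, and their service rate $o_v(t)$, are given by

$$b_{p,0}(t)=t,\qquad b_v(t)=b_{v^-}\bigl(\varphi_e(t)-\tau_v\bigr),\qquad o_v(t)=\lambda_p\,b_v'(t)\,S_p\bigl(t-b_v(t)\bigr). \tag{4.1}$$

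A *trajectory* is a locally Lipschitz map $W:\mathbb R\to\mathbb R_+^E$, with every $\varphi_e$ nondecreasing, such that for almost every $t>0$ and every $e$,

$$\sum_{v\in V_e}o_v(t)\le c_e,\qquad\text{with equality if } W_e(t)>0 . \tag{4.2}$$

The history on $t\le0$ need not satisfy (4.2). Constant trajectories are exactly the steady states.

**Remark 4.1.** Every history with locally bi-Lipschitz $\varphi_e$ can be continued. Data up to time $t_0$ determine the arrivals up to time $t_0+\tau_{\min}$. The exit time $T=\varphi_e^{-1}$ then solves the scalar equation

$$c_eT'(\theta)=\sum_{v\in V_e}\lambda_p\,b_{v^-}'(\theta-\tau_v)\,S_p\bigl(T(\theta)-b_{v^-}(\theta-\tau_v)\bigr),$$

reflected so that $T(\theta)\ge\theta$. The solution is again locally bi-Lipschitz, so the step can be repeated. The proofs below do not use this remark.

The next proof adapts Bramson's entropy method [8] to decay, transit delays and overload.

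**Theorem 4.2.** *Suppose that every route has the law $S(a)=\exp(-ha)$ with the same $h>0$, and let $w^*$ be the steady state. Then every trajectory satisfies $W(t)-w^*=O(\exp(-\gamma t/2))$ as $t\to\infty$, for each $\gamma\in(0,h)$.*

*Proof.* Put $o_v^*=\lambda_p\exp(-ha_v(w^*))$ and $r_v=o_v/o_v^*$, with $r_{p,0}=1$. Let $\Phi(r)=r\log r-r+1\ge0$.

Fix a facility $e$, and omit its index from $W$, $\varphi$ and $w^*$. For $v\in V_e$, put $u_v(\theta)=r_{v^-}(\theta-\tau_v)$. By (4.1), almost everywhere,

$$r_v(t)=\varphi'(t)\,\mathrm e^{-h(W(t)-w^*)}\,u_v(\varphi(t)). \tag{4.3}$$

A bar denotes the average over $V_e$ with weights proportional to $o_v^*$. We have $\overline{\Phi(r)}=D(r)+\Phi(\bar r)$, where $D(r)=\overline{r\log(r/\bar r)}$ is nonnegative and positively homogeneous of degree one.

The factor in (4.3) does not depend on $v$, and $\gamma<h$. The substitution $\theta=\varphi(t)$ therefore gives

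$$\int_0^T\mathrm e^{\gamma t}D(r)\,dt\le\mathrm e^{hw^*}\int_0^T\mathrm e^{\gamma\theta}D(u)\,d\theta+O(1), \tag{4.4}$$

where $O(1)$ depends on the history but not on $T$. The same inequality holds with $\bar r,\bar u$ in place of $D(r),D(u)$.

We claim that it also holds with $\Phi(\bar r),\Phi(\bar u)$. Let $\kappa=c_e/O_e(w^*)\ge1$. By (4.2), $\bar r\le\kappa$, with equality where $W>0$. Almost everywhere on $\{W=0\}$, we have $\varphi'=1$ and $\bar r=\mathrm e^{hw^*}\bar u$.

If $w^*>0$, then $\kappa=1$, so either $\bar r=1$ or $\bar u\le\bar r\le1$. Thus $\Phi(\bar r)\le\Phi(\bar u)$. If $w^*=0$, then either $\bar r=\bar u$ or $\bar r=\kappa$, and convexity gives

$$\Phi(\bar r)\le\Phi(\bar u)+(\bar r-\bar u)\log\kappa .$$

The weighted integral of the last term is bounded above, by the version of (4.4) for $\bar r$. This proves the claim.

Set $I_v=o_v^*\int_0^T\mathrm e^{\gamma t}\Phi(r_v)\,dt$, so that $I_{p,0}=0$. Since $o_v^*\mathrm e^{hw^*}=o_{v^-}^*\mathrm e^{-h\tau_v}$, the claim and (4.4) yield

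$$\sum_{v\in V_e}I_v\le\sum_{v\in V_e}\mathrm e^{-(h-\gamma)\tau_v}I_{v^-}+O(1).$$

Summing over the facilities gives $(1-\mathrm e^{-(h-\gamma)\tau_{\min}})\sum_vI_v=O(1)$. In particular, $\int_0^\infty\mathrm e^{\gamma\theta}\Phi(\bar u)\,d\theta<\infty$ at every facility.

From $\Phi(u)\ge(\sqrt u-1)^2$ we get $|u-1|\le\Phi(u)+2\sqrt{\Phi(u)}$. By the Cauchy–Schwarz inequality,

$$\mathcal E(t):=\int_{\varphi(0)}^t\mathrm e^{-h(t-\theta)}|\bar u(\theta)-1|\,d\theta=O(\mathrm e^{-\gamma t/2}).$$

Finally, put $Q(t)=\int_{\varphi(t)}^t\mathrm e^{-h(t-\theta)}\bar u(\theta)\,d\theta$ and $Q^*=(1-\mathrm e^{-hw^*})/h$. By (4.3),

$$Q'=-h(Q-Q^*)+(\bar u-1)+\mathrm e^{-hw^*}(1-\bar r).$$

If $Q>Q^*$, then $W>0$ and $\bar r\ge1$. If $Q<Q^*$, then $w^*>0$ and $\bar r\le1$. Hence $|Q-Q^*|'\le-h|Q-Q^*|+|\bar u-1|$, and so $|Q-Q^*|\le O(\mathrm e^{-ht})+\mathcal E(t)$. We also have $|Q-(1-\mathrm e^{-hW})/h|\le\mathcal E(t)$. Therefore $\mathrm e^{-hW(t)}-\mathrm e^{-hw^*}=O(\mathrm e^{-\gamma t/2})$, which proves the theorem. □

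The converse uses a rotating wave and a Lyapunov–Schmidt splitting, both familiar from Hopf bifurcation. Here the delays depend on the state and occur inside derivatives, so linearization loses a derivative. Lemma 2.3 supplies the estimate that overcomes this loss.

**Theorem 4.3.** *Let $S_1,S_2\in\mathcal S$, possibly equal, have hazard rates $h_1>h_2$ at ages $\alpha_1,\alpha_2>0$, respectively. Suppose that the positive integer $m$ satisfies*

$$\arcsin\frac{h_1-h_2}{h_1+h_2}>\frac{2\pi}{m+1}. \tag{4.5}$$

*Then some network over $\{S_1,S_2\}$, with $m+1$ facilities and routes of $m$ visits, has a nonconstant periodic trajectory.*

*Proof.* *Step 1: The ring.* Put $N=m+1$, $\vartheta=2\pi/N$ and $E=\mathbb Z_N$. From each facility $e$, start a route $e,e+1,\dots,e+m-1$ of type 1 and a route $e,e-1,\dots,e-m+1$ of type 2. Type $j$ has law $S_j$ and first transit time $\alpha_j$. All other transit times equal a small $\mu>0$. For a parameter $\rho>0$, set

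$$\lambda_1=\frac{\rho}{S_1(\alpha_1)},\qquad\lambda_2=\frac1{S_2(\alpha_2)},\qquad a_{j,i}=\alpha_j+(2i-1)\mu,\qquad c_e=\sum_{j,i}\lambda_jS_j(a_{j,i}).$$

Then $(\mu,\dots,\mu)$ is a steady state. We seek $W_e(t)=\mu+x(\omega t+e\vartheta)$, where $x$ is $2\pi$-periodic and small in $C^1$. Such a $W$ is positive and has increasing $\varphi_e$.

By (4.1), a unit of type $j$ making its $i$th visit at $e$ has age $a_{j,i}+y_{j,i}(\omega t+e\vartheta)$, where

$$y_{j,1}=x,\qquad y_{j,i}=x+y_{j,i-1}\circ\psi_j,\qquad\psi_j(s)=s-d_j-\omega x(s),$$

with $d_1=2\omega\mu+\vartheta$ and $d_2=2\omega\mu-\vartheta$. Define $K_ju=\psi_j'\cdot(u\circ\psi_j)$. Then $y_{j,i}'=\sum_{l=0}^{i-1}K_j^lx'$. Equality in (4.2) becomes

$$\mathcal N_x\,x'=\mathcal G(x), \tag{4.6}$$

where

$$\mathcal N_x=\omega\sum_{j,i}\lambda_jS_j(a_{j,i}+y_{j,i})\sum_{l=0}^{i-1}K_j^l,\qquad\mathcal G(x)=\sum_{j,i}\lambda_j\bigl[S_j(a_{j,i}+y_{j,i})-S_j(a_{j,i})\bigr].$$

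The unknowns are $x$ and $\xi=(\omega,\rho)$.

*Step 2: The linear part.* At $x=0$, the operator $K_j$ is a translation $K_j^0$. Put $\mathcal G_0=-\sum_{j,i}\lambda_jf_j(a_{j,i})\sum_{l<i}(K_j^0)^l$. Let $n_k$ and $g_k$ be the Fourier multipliers of $\mathcal N_0$ and $\mathcal G_0$. The linearized equation has multiplier

$$\Delta_k=\mathrm ikn_k-g_k=\sum_{j,i}\lambda_j\bigl(f_j(a_{j,i})+\mathrm ik\omega S_j(a_{j,i})\bigr)\sum_{l=0}^{i-1}\mathrm e^{-\mathrm ikld_j}.$$

The numbers $n_k$ and $g_k$ are bounded. Lemma 2.3 in $\mathbb C=\mathbb R^2$ gives $\operatorname{Re}n_k\ge\omega c_e/2$. Hence $|\Delta_k|$ is at least a constant times $|k|$ for large $|k|$, locally uniformly in $\xi\in(0,\infty)^2$ and $\mu\ge0$.

Set $\mu=0$ for the moment. If $N$ divides $k$, then $\operatorname{Re}\Delta_k>0$. Otherwise, summing geometric series with $z=\mathrm e^{-\mathrm ik\vartheta}$ gives

$$\Delta_k=\frac{N(h_1+\mathrm ik\omega)}{1-z}\bigl(\rho-z\,q(k\omega)\bigr),\qquad q(\omega)=\frac{h_2+\mathrm i\omega}{h_1+\mathrm i\omega}.$$

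The modulus of $q$ is strictly increasing on $(0,\infty)$. Its argument satisfies

$$\tan\arg q(\omega)=\frac{\omega(h_1-h_2)}{h_1h_2+\omega^2}.$$

Thus $\arg q$ attains its maximum, the left side of (4.5), at $\sqrt{h_1h_2}$, and then decreases to $0$ with nonzero derivative.

Choose $\omega_0>\sqrt{h_1h_2}$ with $\arg q(\omega_0)=\vartheta$, and put $\rho_0=|q(\omega_0)|$. At $(\omega_0,\rho_0)$, we have $\Delta_k=0$ only for $k=\pm1$. Moreover, the map $\xi\mapsto\Delta_1\in\mathbb C$ has an invertible derivative there.

By the implicit function theorem, we may now fix a small $\mu>0$ and a closed disc $\Xi$ with center $\xi_*$ having the following properties. The map $\Delta_1$ vanishes at $\xi_*$ and has a continuous local inverse from a neighborhood of $0$ into $\Xi$. Also, for some $c_0>0$,

$$|\Delta_k(\xi)|\ge c_0(1+|k|),\qquad k\ne\pm1,\quad\xi\in\Xi . \tag{4.7}$$

*Step 3: Nonlinear estimates.* Let $\|\cdot\|_k$ be the norm of the real periodic Sobolev space $H^k$, normalized so that $\|\cos\|_1=1$. The space $H^1$ is an algebra, and $H^2$ embeds compactly in $C^1$. Below, $\|x\|_2$ is at most a small fixed number, and $\lesssim$ hides constants independent of $x$ and of $\xi\in\Xi$.

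Each $\psi_j$ is a diffeomorphism of the circle, and

$$(K_ju)'=(\psi_j')^2\,(u'\circ\psi_j)+\psi_j''\,(u\circ\psi_j).$$

A change of variables, together with $\|u\|_\infty\lesssim\|u\|_1$, shows that $K_j$ has norm at most $1+O(\|x\|_2)$ on both $H^0$ and $H^1$. Similarly, $\|y_{j,i}\|_1\lesssim\|x\|_1$, and hence

$$\|S_j(a_{j,i}+y_{j,i})-S_j(a_{j,i})\|_1\lesssim\|x\|_1 .$$

In $\mathcal N_x$, rescale each $K_j$ to a contraction, and replace the weights by the constants $S_j(a_{j,i})$, which decrease in $i$. This changes the operator by $O(\|x\|_2)$ in norm on either space. By Lemma 2.3, the modified operator is coercive with constant $\omega c_e/2$. The Lax–Milgram theorem shows that $\mathcal N_x$ has a uniformly bounded inverse on both $H^0$ and $H^1$.

Next, the identity

$$u(\psi_j(s))-u(s-d_j)=-\omega x(s)\int_0^1u'\bigl(s-d_j-t\omega x(s)\bigr)\,dt$$

bounds the $H^0$ norms of $u\circ\psi_j-K_j^0u$ and $(K_j-K^0_j)u$ by a constant times $\|x\|_2\|u\|_1$. Induction on $i$ and Taylor's formula give

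$$\|(\mathcal N_x-\mathcal N_0)u\|_0\lesssim\|x\|_2\|u\|_1,\qquad\|\mathcal G(x)-\mathcal G_0x\|_0\lesssim\|x\|_2\|x\|_1 .$$

Define

$$\mathcal R=\mathcal N_x^{-1}\mathcal G(x)-\mathcal N_0^{-1}\mathcal G_0x=\mathcal N_x^{-1}\bigl[\mathcal G(x)-\mathcal G_0x-(\mathcal N_x-\mathcal N_0)\mathcal N_0^{-1}\mathcal G_0x\bigr].$$

The two expressions yield, respectively,

$$\|\mathcal R\|_1\lesssim\|x\|_1,\qquad\|\mathcal R\|_0\lesssim\|x\|_2\|x\|_1 . \tag{4.8}$$

Comparing two arbitrary pairs $(x,\xi)$ in the same way shows that $\mathcal G(x)\in H^0$ and $\mathcal N_x:H^1\to H^0$ depend continuously on $(x,\xi)\in C^1\times\Xi$, within the small $H^2$ ball. The uniform bounds on the inverses then make $\mathcal R$ continuous with values in $H^0$.

*Step 4: A fixed point.* In Fourier coefficients, (4.6) reads $\Delta_k\hat x_k=n_k\hat{\mathcal R}_k$ for all $k$. Write $x=\varepsilon\cos s+r$ with $\hat r_{\pm1}=0$. Define $(r,\xi)\mapsto(r^+,\xi^+)$ by $\hat r^+_{\pm1}=0$ and

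$$\hat r_k^+=\frac{n_k\hat{\mathcal R}_k}{\Delta_k}\quad(k\ne\pm1),\qquad\xi^+=\Delta_1^{-1}\Bigl(\frac{2n_1\hat{\mathcal R}_1}\varepsilon\Bigr),$$

where $\Delta_1^{-1}$ is the local inverse from Step 2. By (4.7) and (4.8), there is a constant $L$ such that

$$\|r^+\|_2\le L\|x\|_1,\qquad\|r^+\|_1\le L\|x\|_2\|x\|_1 .$$

Consider the set

$$\mathcal K=\{r:\ \hat r_{\pm1}=0,\ \|r\|_1\le\varepsilon,\ \|r\|_2\le2L\varepsilon\}\times\Xi .$$

On $\mathcal K$, we have $\|x\|_1\le2\varepsilon$ and $\|x\|_2=O(\varepsilon)$. Hence $\|r^+\|_2\le2L\varepsilon$, $\|r^+\|_1=O(\varepsilon^2)$ and $\hat{\mathcal R}_1/\varepsilon=O(\varepsilon)$. For small $\varepsilon$, the map therefore sends $\mathcal K$ into itself.

The set $\mathcal K$ is convex and compact in $C^1\times\mathbb R^2$, so the $C^1$ and $H^1$ topologies agree on it. By Step 3, the map is continuous, and Schauder's theorem gives a fixed point. The corresponding $x$ solves (4.6), and it is nonconstant because $\hat x_1=\varepsilon/2$. □

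**Corollary 4.4.** *Every trajectory of every network over $\mathcal S$ converges if and only if $\mathcal S$ consists of one exponential law.*

*Proof.* Sufficiency is Theorem 4.2. For any other family, the hazard rates take two different values, and (4.5) holds for large $m$. □

## 5. The setting of blood supply chains

A blood service handles products with very different lifetimes, usually on short routes. Suppose that route $p$ has an exponential law with rate $h_p\in[h_{\min},h_{\max}]$. The steady state $w^*$ is unique by Theorem 3.2. Let $a_v^*$ and $o_v^*$ be its ages and service rates.

Consider a perturbation $x\mathrm e^{st}$ of the waits, with $x\in\mathbb C^E$ and $s\in\mathbb C$. To first order, (4.1) changes the age at visit $v$ by $y_v\mathrm e^{st}$ and its service rate by $-(h_p+s)o_v^*y_v\mathrm e^{st}$, where

$$y_{p,0}=0,\qquad y_v=x_{e(v)}+\mathrm e^{-s(a_v^*-a_{v^-}^*)}y_{v^-}.$$

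We call $(s,x)$, with $x\ne0$, a *mode* if at each facility either $x_e=0$ or $\sum_{v\in V_e}(h_p+s)o_v^*y_v=0$. These alternatives correspond to an empty queue and a saturated facility. The network is *spectrally stable* if every mode has $\operatorname{Re}s<0$.

**Theorem 5.1.** *Consider networks with exponential laws of rates in $[h_{\min},h_{\max}]\subset(0,\infty)$ and at most $m$ visits per route. If*

$$\arcsin\frac{h_{\max}-h_{\min}}{h_{\max}+h_{\min}}<\frac{2\pi}{m+1}, \tag{5.1}$$

*then all these networks are spectrally stable. If the reverse strict inequality holds, one of them has a nonconstant periodic trajectory.*

*Proof.* The second statement is Theorem 4.3. For the first, suppose that a mode has $\operatorname{Re}s\ge0$. In this proof, a bar denotes complex conjugation. The mode conditions give

$$\sum_p(h_p+s)Z_p=0,\qquad Z_p=\sum_io_{p,i}^*\,\overline{x_{e(p,i)}}\,y_{p,i}. \tag{5.2}$$

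On a fixed route, put $z_i=\mathrm e^{sa_{p,i}^*}y_{p,i}$. Then

$$Z_p=\sum_io_{p,i}^*\,\mathrm e^{-2a_{p,i}^*\operatorname{Re}s}\bigl(|z_i|^2-\overline{z_{i-1}}z_i\bigr).$$

The weights are positive and strictly decreasing. Thus $Z_p$ is a positive combination of the partial sums $\sum_{i\le k}(|z_i|^2-\overline{z_{i-1}}z_i)$, with $k\le m_p$. The largest adjacency eigenvalue of a path on $k$ vertices is $2\cos\frac\pi{k+1}$, so

$$\Bigl|\sum_{i\le k}\overline{z_{i-1}}z_i\Bigr|\le\cos\frac\pi{m+1}\,\sum_{i\le k}|z_i|^2 .$$

Consequently, unless $x$ vanishes on the route, $Z_p\ne0$ and $|\arg Z_p|\le\frac\pi2-\frac\pi{m+1}$.

Apply the calculation of $\arg q$ in Theorem 4.3 to the rates $h_{\max}+\operatorname{Re}s$ and $h_{\min}+\operatorname{Re}s$. It shows that the arguments of the numbers $h_p+s$ differ by at most the left side of (5.1). All nonzero terms in (5.2) therefore lie in one sector of opening less than $\pi$. At least one term is nonzero, so their sum cannot vanish. □

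### 5.1. Illustrations

**Example 5.2.** For $m\le3$, condition (5.1) always holds. For $m=4,5,6$, the critical ratios $h_{\max}/h_{\min}$ are approximately $39.9$, $13.9$ and $8.17$. As an idealization, give platelets, red cells and plasma exponential lives with means $5$, $42$ and $365$ days.

Networks carrying platelets and red cells are then spectrally stable when routes have at most five visits, but can oscillate with six. Platelets and plasma can oscillate with four visits on a ring of five facilities. In these oscillating networks, the iteration of Remark 3.3 converges linearly to the unique steady state, which the periodic trajectory does not approach.

**Example 5.3.** For the Weibull law $S(a)=\exp(-a^k)$ with rational $k>0$, the three cases in Section 1 are $k=1$, $k<1$ and $k>1$.

For $k=2$, take the routes $(1,2,3,4)$, $(2,1,4,3)$, $(3,4,1,2)$ and $(4,3,2,1)$. Give each route rate $1$ and transit times $(0.01,0.01,0.48,0.01)$. Let every capacity be

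$$S(0.11)+S(0.22)+S(0.60)+S(0.71)\approx3.242 .$$

At $w=(0.1,0.1,0,0)$, facilities 1 and 2 are saturated. Facilities 3 and 4 have throughput

$$S(0.01)+S(0.02)+S(0.70)+S(0.71)\approx3.216 .$$

Hence $w$ is a steady state, and by symmetry so is $(0,0,0.1,0.1)$.

## 6. Concluding remarks

For FIFO fluid networks with fixed routes and regular shelf lives, two separate properties of the laws govern what can be guaranteed. Convexity of the survival functions characterizes monotonicity, pseudo-monotonicity and uniqueness on all networks. It also separates polynomial-time computation from PPAD-completeness. A common constant hazard rate characterizes convergence of the physical system. Between these two conditions, a projection method finds the unique equilibrium, but the network need not settle there.

Several questions remain. Below the threshold (5.1), we proved spectral stability only, and we do not know whether all trajectories converge. We have not determined whether the periodic trajectories are attracting. A sharp expiry date is not a regular law, although regular laws approximate it arbitrarily well. Extensions to route choice and to stochastic networks would also be of interest.
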